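# Nonlinear multi-study sparse factor analysis with arbitrary monotone anchor links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse nonlinear factor models describe many features through a few latent factors, and their interpretation rests on identifiability. Moran and Krishnan (2026) prove identifiability when each factor has two anchor features with proportional mean functions and the covariance matrix is non-degenerate. We remove both the proportionality and the covariance condition. For locally Lipschitz decoders, the anchors may have unrelated monotone links and unknown positions, and the factors need no density or moments. The number of factors, their distribution (up to element-wise transformations) and the sparsity pattern remain identifiable. The Gaussian noise variances are identifiable if and only if no factor is an isolated linear Gaussian block with two features. We prove a corresponding exact criterion for negative-binomial data. We also treat latent library sizes, which were left open, and additive noise of unknown distribution. In each setting, the shared and study-specific supports of the multi-study model are identifiable.

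## 1 Introduction

High-dimensional measurements are often driven by a few latent factors. When each feature depends on only some factors, a factor can be interpreted through the features it affects. With several studies, these feature sets also show which factors the studies have in common. Such conclusions are reliable only if the distribution of the data determines the model.

Gene expression is a motivating example. A factor represents a biological pathway, and an anchor is a gene that responds to that pathway alone. Two anchor genes need not respond in the same way: one may saturate while the other grows exponentially. The counts are also scaled by a library size, which is often modeled as latent.

Moran and Krishnan (2026), henceforth MK, prove that a sparse deep generative model is identifiable from two anchors per factor. They find the anchors as parallel rows of the correlation matrix. This requires the two anchor means to be exactly proportional, together with a non-degeneracy condition on covariances. Their result for counts also requires known library sizes.

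In this paper, we replace the correlation argument by a dimension count, with four consequences. First, two anchors with arbitrary monotone links identify the factors and the sparsity pattern, with no covariance condition. Second, we determine exactly which noise variances and dispersions are identifiable. Third, we obtain identifiability with latent library sizes and with unknown noise distributions. Fourth, if the anchor signals have densities and each factor affects a third feature, the noise and signal are identified even against competing models of the same dimension that have no anchors.

**Overview.** §1.1 discusses earlier work and §2 reviews the models. §3 states the single-study and multi-study results. §4 gives examples that show the role of the assumptions. All proofs are in Appendix A.

### 1.1 Related Work

**Linear methods.** Anderson and Rubin (1956) identify noise variances by comparing ranks of submatrices of the loadings. Our dimension count is a nonlinear analogue of that idea. Bing et al. (2020, 2023) identify linear models from two anchors per factor. The failure of identifiability for a Gaussian factor with two indicators and no connection to other factors is classical (Reiersøl, 1950; Bollen, 1989). We show that nonlinearity creates no further failures. Linear multi-study models are studied by De Vito et al. (2019) and Chandra et al. (2025).

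**Nonlinear methods.** Schennach and Hu (2013) treat one factor and two features with unknown noise, under smoothness conditions. Zheng et al. (2025), building on Hu and Schennach (2008), allow general noise. They use a fixed split of the features into three blocks and assume that certain integral operators are injective. Results on latent graphs assume that the factors are functions of the observations (Kong et al., 2023), that low-dimensional statistics of the observations give conditional independence (Prashant et al., 2025), or that conditional scores are affine in the factors (Li et al., 2026). Kim and Zhou (2026) recover the support from one anchor per factor, provided features with a common factor are more dependent than all other pairs. Our noise models are more specific than several of these, but we need none of these conditions.

**Single-study sparse nonlinear factor analysis.** The closest results are those of Moran et al. (2022), with equal anchor links, and MK, with proportional links. Once the noise is removed, our argument for the support follows MK.

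**Borrowed tools.** The entire-function argument in Lemma 6 adapts Gassiat et al. (2022) and Hälvä et al. (2021). Their theorems exclude signals with Gaussian components, which we allow. Lemma 3 uses a Markov chain to show that conditionals determine a joint law, as in Arnold and Press (1989). Lemmas 4 and 7 solve bivariate problems of a type studied in conditional specification (Arnold et al., 2001) and causal discovery (Zhang and Hyvärinen, 2009), and Lemma 4 is essentially due to Bhattacharyya (1943). Our main new step is the reduction of a model with many dependent factors and unknown anchors to such bivariate problems.

## 2 Methods

### 2.1 Review: Sparse deep generative model

We drop the sample index. The factors $z\in\mathbb R^K$ have an arbitrary law $p_z$. The mask $W\in\mathbb R^{G\times K}$ has rows $w_j$, and the decoder $f:\mathbb R^K\to\mathbb R^G$ is Borel. The *signal* of feature $j$ is
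$$s_j=f_j(w_j\odot z).$$
The additive model is
$$x_j=s_j+\varepsilon_j,\qquad j=1,\dots,G,\tag{2.1}$$
where $z,\varepsilon_1,\dots,\varepsilon_G$ are independent. In the Gaussian case, $\varepsilon_j\sim N(0,\sigma_j^2)$ with $\sigma_j^2>0$.

### 2.2 Review: Negative-binomial model

For counts, $f$ is positive and the library size $\ell>0$ is independent of $z$. Given $(z,\ell)$, the features are independent and
$$x_j\mid z,\ell\sim \mathrm{NB}(\text{mean}=\ell s_j,\ \text{inverse dispersion}=\phi_j),\qquad 0<\phi_j<\infty.\tag{2.2}$$

### 2.3 Notation

A *solution* consists of $K$, $p_z$, $W$, $f$, the noise parameters and, in (2.2), the law of $\ell$. Two solutions are *equivalent* if they give the same law of $x$. Hats mark the second solution. "$u$ is a function of $v$" means that $u$ is almost surely equal to a Borel function of $v$. We write $z_{\setminus k}$ for $z$ without its $k$th coordinate.

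## 3 Identifiability

We begin with one study and Gaussian noise, then treat the other noise models, and finally turn to several studies.

### 3.1 Single-Study Model

#### 3.1.1 Gaussian case

A feature is *pure* if its row of $W$ has exactly one non-zero entry. Two distinct features with non-constant signals are *twins* if $s_l=g(s_p)$ almost surely, where $g$ is strictly monotone on a Borel set that carries $s_p$. Twins are *parallel* if $g$ can be taken affine in model (2.1), or of the form $g(v)=cv$ in model (2.2).

**Assumption 1 (Anchor features).** Each factor $k$ has a pair $P_k$ of pure features that load on $k$ through strictly monotone links $\mathbb R\to\mathbb R$. The two links may be unrelated.

**Assumption 2 (No spurious anchors).** Twins are pure.

**Assumption 3 (Faithfulness).** If $w_{jk}\ne0$, then $s_j$ is not a function of $z_{\setminus k}$.

**Assumption 4 (Regularity).** The decoder $f$ is locally Lipschitz.

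Let $\mathcal M$ be the class of solutions that satisfy Assumptions 1–4. Assumption 2 is the analogue of MK's Assumption 2 for monotone links, and Assumption 3 is their Assumption 5. Assumption 4 holds for neural networks with the usual activations.

MK do not assume regularity, and they restrict only proportional twins. To cover all of their models, we use a second class $\mathcal M_\parallel$. It consists of the solutions with Borel $f$ that satisfy Assumptions 1 and 3, in which each pair $P_k$ is parallel and all parallel twins are pure. **Theorems 1–4 hold in each of the two classes**, with both solutions taken from the same class.

**Definition 1 (Exceptional features).** A factor $k$ is *isolated* if $z_k$ is independent of $z_{\setminus k}$ and only its two anchors load on it. In model (2.1), these two anchors are *exceptional* if, in addition, their signals are jointly Gaussian.

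**Theorem 1.** *Consider two equivalent solutions of (2.1) with Gaussian noise.*

1. *We have $K=\hat K$. For some permutation $\pi$, $w_{jk}\neq0$ if and only if $\hat w_{j\pi(k)}\ne0$. The features whose signal is a one-to-one function of a single factor are the same in both solutions.*
2. *There are a coupling of $z$ and $\hat z$ and Borel bijections $h_k:\mathbb R\to\mathbb R$ such that $z_k=h_k(\hat z_{\pi(k)})$ almost surely for all $k$.*
3. *For every feature $j$ that is not exceptional, $\sigma_j^2=\hat\sigma_j^2$, and $s_j=\hat s_j$ almost surely under this coupling.*
4. *Conversely, if $j$ is exceptional in a solution, then some equivalent solution in the same class has $\hat\sigma_j^2\ne\sigma_j^2$.*

The proof is in §A.1, and has five steps. (1) We cancel the noise common to both solutions. The first keeps extra noise on a set $A$ of features, and the second on a disjoint set $B$. (2) The extra noise on $B$ creates $|B|$ dimensions of variation. The first solution must explain them with factors whose two anchors both lie in $A\cup B$, so $|A|+|B|\ge2|B|$. (3) By symmetry equality holds, so $A\cup B$ consists only of anchor pairs. (4) A Markov chain argument shows that these pairs are isolated, and a bivariate calculation shows that they are Gaussian. (5) Twins then match the factors of the two solutions.

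**Remark 1.** Every model covered by MK's Theorem 1 lies in $\mathcal M_\parallel$. Indeed, their covariance assumption makes affinely related signals proportional, and their Assumption 2 then makes these features pure. Their covariance assumption also rules out isolated factors. Thus Theorem 1 identifies everything that theirs does. We locate the anchors from the law of $x$ rather than from its correlation matrix, which is not sufficient in $\mathcal M$ (§4).

#### 3.1.2 Unknown additive noise

MK expect their result to extend to other additive noise. If the signal has light tails, the noise laws can be completely unrestricted.

**Theorem 2.** *Consider two equivalent solutions of (2.1), with arbitrary laws for the $\varepsilon_j$. Suppose that both satisfy, for some $\rho<3$ and $L<\infty$,*
$$\mathbb E\,e^{\lambda^\top s}\le L\,e^{L\|\lambda\|^\rho}\quad\text{for all }\lambda\in\mathbb R^G.\tag{3.1}$$
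*Then parts 1 and 2 of Theorem 1 hold. For each non-exceptional $j$ there is a constant $c_j$ such that $\hat s_j=s_j+c_j$ almost surely and $\hat\varepsilon_j\overset d=\varepsilon_j-c_j$.*

The proof is in §A.2. Condition (3.1) holds with $\rho=2$ for a ReLU decoder with Gaussian factors.

#### 3.1.3 Negative-binomial case

For counts the exceptions take a different form. We use the convention $1/\infty=0$.

**Definition 2 (Exceptional count features).** In model (2.2), the anchors of an isolated factor are *exceptional* if they can be labeled $a,b$ so that the following three conditions hold.

- Almost surely $s_a=g(s_b)$, for a decreasing bijection $g:(0,v_*)\to(0,u_*)$ with $u_*,v_*\in(0,\infty]$.
- For some $\delta\in(0,\phi_b)$, the signal $s_b$ has a density on $(0,v_*)$ proportional to
$$v^{\phi_b-\delta-1}\,(1-v/v_*)^{\delta-1}\,g(v)^{\phi_a}.\tag{3.2}$$
- Either $\delta=1$, or $g$ is a ratio of two affine functions.

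**Theorem 3.** *Consider model (2.2), where $\ell$ is either a known constant or latent with a known log-normal law. Then all four parts of Theorem 1 hold, with $\phi_j$ in place of $\sigma_j^2$ and with Definition 2. In particular, all dispersions and signals are identifiable if the two anchor links of each factor move in the same direction.*

The proof is in §A.3. Proportional positive links move in the same direction, so this covers the models of MK's Theorem 2.

The law of the library size can also be learned.

**Theorem 4.** *Consider two equivalent solutions of (2.2) with latent library sizes of unknown law. Suppose that both satisfy*
$$\mathbb E[(\ell s_j)^{-r}]<\infty\quad\text{for all } j \text{ and } 0<r<\phi_j.\tag{3.3}$$
*Suppose also that both satisfy (a), or that both satisfy (b):*

*(a) the total $\sum_js_j$ is a function of the proportions $s/\sum_js_j$;*

*(b) $K\ge2$, the factors are independent, and $\ell$ is log-normal.*

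*Then parts 1 and 2 of Theorem 1 hold and $\phi=\hat\phi$. For some constant $\kappa>0$, $\hat s=\kappa s$ almost surely and $\hat\ell\overset d=\ell/\kappa$.*

The proof is in §A.4.

**Remark 2.** The count model fitted by MK has independent Gaussian factors, a log-normal library size, and a softplus applied to a Lipschitz network. It satisfies (b) when $K\geq 2$. It satisfies (3.3) because $\operatorname{softplus}(v)\ge(\log2)\min(1,e^v)$. Theorems 3 and 4 therefore answer their question about latent library sizes. Condition (a) allows any parametric or nonparametric family for $\ell$. It holds if some gene has a constant signal, or if the signals sum to one as in Lopez et al. (2018).

#### 3.1.4 Competing solutions without anchors

The results so far, like those of MK, compare two solutions that both have anchors. A fitted autoencoder is not constrained in this way. The next result asks only for regularity of the second solution.

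**Theorem 5.** *Consider the Gaussian model or the count model of Theorem 3. Let the first solution satisfy Assumptions 1, 3 and 4. Suppose that every vector formed from one anchor signal of each pair $P_k$ has a Lebesgue density on $\mathbb R^K$. Let the second be any equivalent solution with a locally Lipschitz decoder.*

1. *We have $\hat K\ge K$.*
2. *If $\hat K=K$ and each column of $W$ has at least three non-zero entries, then all noise parameters agree and $\hat s\overset d=s$.*

The proof is in §A.5. The third feature of a factor need not be pure or monotone. The density condition holds if $z$ has a density and the anchor links have non-zero derivative almost everywhere.

### 3.2 Multi-Study Model

In the multi-study model, study $m\in\{1,\dots,M\}$ follows a single-study model with mask $[W^{(S)},W^{(m)}]$, and the noise parameters are common to all studies. Let $\mathcal C_m$ be the set of column supports of this mask. MK define the canonical shared supports as $\bigcap_m\mathcal C_m$, and the canonical supports specific to study $m$ as the rest of $\mathcal C_m$.

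**Theorem 6.** *Suppose that, within each study, two multi-study solutions satisfy the hypotheses of one of Theorems 1–4. Then they have the same canonical shared and study-specific supports. In the settings of Theorems 1 and 3, they also have the same noise parameter for each feature that is non-exceptional in at least one study.*

The proof is in §A.6.

## 4 Examples

Below, $z,z_1,z_2$ are independent standard normal variables unless stated otherwise.

**Correlations are not enough.** The one-factor signal $(z,z,z^3,z^3)$ has the same covariance as the two-factor signal $(u,u,v,v)$, where $(u,v)$ is Gaussian with variances $1$ and $15$ and covariance $3$. Both lie in $\mathcal M$. So the correlation matrix does not determine $K$, although the law of the data does.

**Assumptions 1 and 2 cannot be dropped.** The signal $(z_1,z_2,z_1+z_2)$ satisfies Assumptions 2–4 and has one anchor per factor. Taking $(z_1,z_1+z_2)$ as the factors preserves these properties and changes the support. Listing each feature twice gives the same failure under Assumptions 1, 3 and 4.

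**An exceptional count model.** Let $s_a=\phi_a(1-V)$ and $s_b=\phi_bV$, where $V\sim\mathrm{Beta}(\phi_b-\delta,\phi_a+\delta)$ and the factor is $\operatorname{logit}V$. This satisfies Definition 2. The same law of the counts arises from inverse dispersions $(\phi_a+\delta,\phi_b-\delta)$ and $\hat V\sim\mathrm{Beta}(\phi_b,\phi_a)$.

**An unknown library law needs a condition.** Let $s=(e^z,e^z,e^{-z},e^{-z})$ and $\log\ell\sim N(0,1)$. This is equivalent to a model with library size one and the two independent factors $\log\ell\pm z$. So Theorem 4 fails if (a) and (b) are both omitted.

## 5 Conclusion

Two monotone anchors per factor identify the structure of a sparse nonlinear factor model, without proportional links or covariance conditions. The noise parameters are ambiguous only for isolated two-feature blocks, which we described exactly for Gaussian and negative-binomial data. Our results concern the population distribution and do not give rates of estimation. We do not know whether the tail conditions (3.1) and (3.3) can be removed.

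## A Proofs

We put all models on an additive scale. Let $t_j=s_j+c_j$ in model (2.1) and $t_j=\log s_j+c_j$ in model (2.2), for constants $c_j$ chosen below. Define $\hat t$ likewise, with its own constants. This change preserves monotone links and local Lipschitz continuity. Parallel twins have affinely related $t_j$.

An *exchange* between two solutions is an identity
$$t+\eta\overset d=\hat t+\hat\eta,\tag{A.1}$$
together with disjoint sets of features $A$ and $B$, such that:

- $\eta$ is independent of $z$, has independent coordinates, and vanishes outside $A$;
- each $\eta_a$, $a\in A$, has a density that is positive on $(-\infty,0)$ and a characteristic function with no real zeros;
- $\hat\eta$ has the same properties with respect to $\hat z$ and $B$.

Let $D=A\cup B$, let $C$ be its complement, and let $y$ have the common law in (A.1). The left side gives $y_{B\cup C}\overset d=t_{B\cup C}$. On the right side, $y_B=\hat t_B+\hat\eta_B$, where $\hat\eta_B$ is independent of $(\hat t_B,y_C)$. Two facts follow.

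**(F1)** For almost every $c$, the law of $t_B$ given $t_C=c$ has a Lebesgue density. This density is positive on some lower orthant $\{v:v_b<r\text{ for all }b\in B\}$, where $r$ may depend on $c$.

**(F2)** No $t_b$ with $b\in B$ is a function of $t_{(B\cup C)\setminus\{b\}}$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Equivalent Gaussian solutions admit an exchange with $t=s$, $\hat t=\hat s$, Gaussian $\eta$ and $\hat\eta$, and $D=\{j:\sigma_j^2\ne\hat\sigma_j^2\}$.*

*Proof.* Divide the characteristic function of $x$ by $\prod_j\exp\{-\min(\sigma_j^2,\hat\sigma_j^2)u_j^2/2\}$. Take $A=\{j:\sigma_j^2>\hat\sigma_j^2\}$ and $B=\{j:\sigma_j^2<\hat\sigma_j^2\}$. ∎

**Lemma 2.** *Consider an exchange in which the first solution satisfies Assumption 1. Let $I=\{k:P_k\subseteq D\}$ and $n=|I|$.*

*(i) If $P_k$ meets $B$, then its other member lies in $A$.*

*(ii) If the first solution satisfies Assumption 4, then $|B|\le n$.*

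*(iii) If every $P_k$ is parallel and the second solution satisfies Assumption 1, then $|B|\le n$.*

*Proof.* (i) Each anchor signal is a function of its partner, so this follows from (F2).

(ii) For $k\notin I$, the pair $P_k$ meets $C$, so $z_k$ is a function of $t_C$. Given $t_C=c$, only the $n$ factors in $I$ can vary. Hence $t_B$ lies in a locally Lipschitz image of $\mathbb R^n$. If $n<|B|$, this image is Lebesgue null in $\mathbb R^{|B|}$, which contradicts (F1).

(iii) Suppose that $P_k=\{j,j'\}$ with $j\in A$ and $j'\in A\cup C$. Write $t_j=\alpha t_{j'}+\beta$ and put $R=y_j-\alpha y_{j'}-\beta$. On the left of (A.1), $R=\eta_j-\alpha\eta_{j'}$. So $R$ is non-constant and independent of $y_{B\cup C}$.

On the right of (A.1), $R$ is a function of $\hat z$. Dividing the joint characteristic function of $(R,y_{B\cup C})$ by that of $\hat\eta_{B\cup C}$ shows that $R$ is independent of $\hat t_{B\cup C}$. By (i) with the roles reversed, every anchor pair of the second solution meets $B\cup C$. Thus $\hat z$, and hence $R$, is a function of $\hat t_{B\cup C}$. So $R$ is constant, a contradiction.

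Together with (i), this shows that every pair that meets $D$ has one member in $A$ and one in $B$. Therefore $z$ is a function of $t_C$ and the $n$ anchor signals in $B$. Any further element of $B$ would violate (F2). ∎

**Lemma 3.** *Consider an exchange between two solutions in $\mathcal M$, or two in $\mathcal M_\parallel$. We can write $A=\{a_1,\dots,a_n\}$ and $B=\{b_1,\dots,b_n\}$ so that each $\{a_i,b_i\}$ is the anchor pair of an isolated factor in both solutions. The blocks $t_C,(t_{a_1},t_{b_1}),\dots,(t_{a_n},t_{b_n})$ are independent, and likewise for $\hat t$. Write $t_{a_i}=g_i(t_{b_i})$ and $\hat t_{b_i}=\hat g_i(\hat t_{a_i})$. Then*
$$y_{a_i}=g_i(y_{b_i})+\eta_{a_i},\qquad y_{b_i}=\hat g_i(y_{a_i})+\hat\eta_{b_i},\tag{A.2}$$
*where $\eta_{a_i}$ is independent of $y_{b_i}$ and $\hat\eta_{b_i}$ is independent of $y_{a_i}$.*

*Proof.* **Step 1: counting.** The pairs $P_k$ are disjoint, so Lemma 2 gives $|A|+|B|\ge2n\ge2|B|$. Reversing the roles gives $|B|\ge|A|$. Hence $|A|=|B|=n$, and $D$ is a union of $n$ anchor pairs in each solution. By Lemma 2(i), no pair of the first solution lies inside $B$. Since $|B|=n$, each of its $n$ pairs has one member in $A$ and one in $B$. The same holds for the second solution.

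Assume $n\ge1$, since otherwise there is nothing to prove. Write the pairs of the first solution as $\{a_i,b_i\}$ and those of the second as $\{a_i,b_{\omega(i)}\}$, for a permutation $\omega$. Composing one anchor link with the inverse of the other gives
$$y_{a_i}=g_i(y_{b_i})+\eta_{a_i},\qquad y_{b_{\omega(i)}}=\hat g_i(y_{a_i})+\hat\eta_{b_{\omega(i)}}.\tag{A.3}$$
Here $\eta$ is independent of $y_{B\cup C}$, and $\hat\eta$ is independent of $y_{A\cup C}$. We extend $g_i$ and $\hat g_i$ by zero outside their domains.

**Step 2: a Markov chain.** By (A.3), the law of $y_B$ given $(y_A,y_C)$ is $H(y_A,\cdot)$, and the law of $y_A$ given $(y_B,y_C)$ is $J(y_B,\cdot)$. The kernels $H$ and $J$ do not involve $y_C$, and each is a product of one-dimensional kernels. Let $Q=HJ$.

For almost every $c$, the law $\mu_c$ of $y_A$ given $y_C=c$ is $Q$-invariant. The product $\mu_*$ of the marginal laws of the $y_{a_i}$ is also invariant. Indeed, $H$ maps it to the product of the marginal laws of the $y_{b_i}$, and $J$ maps that product back.

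We claim that $Q$ has only one invariant probability measure. Suppose that $\mu\ne\mu'$ are both invariant. Then $(\mu-\mu')_\pm\le(\mu-\mu')_\pm Q$, and the two sides have equal mass. So the mutually singular non-zero measures $(\mu-\mu')_\pm$ are both invariant. Hence there are a Borel set $E$ and points $u,u'$ with $Q(u,E)=1$ and $Q(u',E)=0$. Thus $J(\cdot,E)$ equals $1$ almost surely under $H(u,\cdot)$, and equals $0$ almost surely under $H(u',\cdot)$. This is impossible, because these two measures have positive densities on a common lower orthant.

**Step 3: independence.** By Step 2, $\mu_c=\mu_*$ for almost every $c$. So $y_C,y_{a_1},\dots,y_{a_n}$ are independent. By the second equation in (A.3), the blocks $y_C$ and $(y_{a_i},y_{b_{\omega(i)}})$, $i\le n$, are independent.

By the first equation, $y_{a_i}$ and $y_{b_i}$ are dependent, because $g_i(y_{b_i})\overset d=t_{a_i}$ is not constant. They must therefore lie in the same block, so $\omega$ is the identity. This proves (A.2). Since $t_{B\cup C}\overset d=y_{B\cup C}$ and $t_{a_i}=g_i(t_{b_i})$, the blocks of $t$ are independent. The same argument applies to $\hat t$.

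**Step 4: isolation.** Let $P_k=\{a_i,b_i\}$. The signals outside $P_k$ determine $z_{\setminus k}$ and are jointly independent of $z_k$. So $z_k$ is independent of $z_{\setminus k}$. For $j\notin P_k$, the pair $(s_j,z_{\setminus k})$ is independent of $z_k$. Hence the law of $s_j$ given $z_{\setminus k}$ equals its law given $z$, which is a point mass. Assumption 3 gives $w_{jk}=0$. The second solution is treated in the same way. ∎

**Lemma 4.** *If $\eta$ and $\hat\eta$ in Lemma 3 are centered Gaussian, then each $(t_{a_i},t_{b_i})$ is jointly Gaussian.*

*Proof.* Drop the index $i$, and let $d,e>0$ be the variances of $\eta_a,\hat\eta_b$. By (A.2), $y_a$ and $y_b$ have positive densities $r$ and $q$. Computing their joint density in two ways gives, for almost every $(u,v)$,
$$\log q(v)-\frac{(u-g(v))^2}{2d}=\log r(u)-\frac{(v-\hat g(u))^2}{2e}+\text{const}.$$
Choose two values of $u$ at which this holds for almost every $v$. Subtracting the two identities shows that $g$ is affine almost everywhere. Either identity then shows that $\log q$ is a polynomial of degree at most two. So $t_b\overset d=y_b$ is Gaussian, and $t_a$ is an affine function of it. ∎

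**Lemma 5.** *In the setting of Lemma 3, parts 1 and 2 of Theorem 1 hold, under a coupling with $t_C=\hat t_C$.*

*Proof.* We have $t_C\overset d=\hat t_C$. The variables $t_{b_i}$ and $\hat t_{a_i}$ have densities by (F1) and its mirror image, so $t_{b_i}$ and $\hat t_{b_i}$ have no atoms. The blocks are independent in both solutions. We can therefore couple $t$ and $\hat t$ so that $t_C=\hat t_C$, and so that $t_{b_i}$ and $\hat t_{b_i}$ are quantile transforms of a common uniform variable. The anchors determine the factors, so this also couples $z$ and $\hat z$. For every $j$, the signals $s_j$ and $\hat s_j$ are now functions of each other.

Fix $k$. If $P_k\subseteq D$, its members are anchors of the second solution by Lemma 3. Otherwise $P_k\subseteq C$, and its members are twins in the second solution, and parallel twins in the class $\mathcal M_\parallel$. In either case they are pure in the second solution. So $z_k$ is a function of a single factor $\hat z_{\pi(k)}$. Symmetrically, each $\hat z_k$ is a function of a single $z_{\pi'(k)}$.

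Assumption 3, applied to an anchor, says that no factor is a function of the others. Hence $\pi'\circ\pi$ and $\pi\circ\pi'$ are identities. So $K=\hat K$, and $z_k$ and $\hat z_{\pi(k)}$ are functions of each other. Thus $z_k=h_k(\hat z_{\pi(k)})$, with $h_k$ injective on a Borel set of full measure. After removing a null set, this set and its image both have uncountable complements. The Borel isomorphism theorem then extends $h_k$ to a Borel bijection of $\mathbb R$.

By Assumption 3, $w_{jk}=0$ if and only if $s_j$ is a function of $z_{\setminus k}$. This holds if and only if $\hat s_j$ is a function of $\hat z_{\setminus\pi(k)}$, that is, if and only if $\hat w_{j\pi(k)}=0$. Finally, $s_j$ and $z_k$ determine each other if and only if $\hat s_j$ and $\hat z_{\pi(k)}$ do. ∎

*Proof of Theorem 1.* Lemmas 1 and 5 give parts 1 and 2. By Lemmas 3 and 4, every feature in $D$ is exceptional, which gives part 3.

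For part 4, let $a,b$ be exceptional anchors. They are jointly Gaussian and functions of each other. So $s_a=m_a+\lambda_a\xi$ and $s_b=m_b+\lambda_b\xi$, with $\xi\sim N(0,1)$ and $\lambda_a\lambda_b\ne0$. For $\kappa\ne1$ near $1$, put
$$\hat f_a=m_a+\kappa(f_a-m_a),\qquad \hat\sigma_a^2=\sigma_a^2+(1-\kappa^2)\lambda_a^2,$$
$$\hat f_b=m_b+\kappa^{-1}(f_b-m_b),\qquad \hat\sigma_b^2=\sigma_b^2+(1-\kappa^{-2})\lambda_b^2,$$
and leave everything else unchanged. The Gaussian vector $(x_a,x_b)$ keeps its mean and covariance, and remains independent of the other features. Both classes are closed under invertible affine changes of individual signals. ∎

### A.2 Proof of Theorem 2

**Lemma 6.** *Under the hypotheses of Theorem 2, there is an exchange with $t=s+c$, $\hat t=\hat s$ and centered Gaussian $\eta,\hat\eta$. For $j\in C$, we have $\varepsilon_j\overset d=\hat\varepsilon_j+c_j$.*

*Proof.* Let $\Phi$, $\Phi_j$ and $\psi_j$ be the characteristic functions of $s$, $s_j$ and $\varepsilon_j$. By (3.1), $\Phi$ and $\hat\Phi$ are entire, and each $\Phi_j$ and $\hat\Phi_j$ has order less than $3$. For real arguments,
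$$\Phi\prod_j\psi_j=\hat\Phi\prod_j\hat\psi_j,\qquad \Phi_j\psi_j=\hat\Phi_j\hat\psi_j.$$
All these functions are non-zero near the origin. Eliminating the noise there and continuing analytically gives
$$\hat\Phi(u)\prod_j\Phi_j(u_j)=\Phi(u)\prod_j\hat\Phi_j(u_j),\qquad u\in\mathbb C^G.\tag{A.4}$$

Suppose that $r_j=\hat\Phi_j/\Phi_j$ has a pole at $\zeta$. By (A.4), $\Phi(u)=0$ whenever $u_j=\zeta$ and the other $u_l$ are real and avoid the isolated zeros of $\Phi_l\hat\Phi_l$. By continuity this holds for all real $u_{\setminus j}$. So the finite complex measure $E\mapsto\mathbb E[e^{\mathrm i\zeta s_j}1\{s_{\setminus j}\in E\}]$ has zero Fourier transform, and vanishes.

By Assumption 1, $s_j$ is a function of $s_{\setminus j}$. This measure therefore has a nowhere-zero density with respect to the law of $s_{\setminus j}$, a contradiction. So $r_j$ has no poles, and by symmetry it has no zeros.

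Thus $\Phi_j$ and $\hat\Phi_j$ have the same zeros, with multiplicity. Hadamard's factorization theorem shows that $r_j$ is the exponential of a polynomial of degree at most two. Since $r_j(0)=1$ and $r_j(-u)=\overline{r_j(u)}$ for real $u$, we get $r_j(u)=\exp(\mathrm ic_ju-d_ju^2/2)$ with $c_j,d_j$ real.

Now (A.4) is an exchange with $A=\{j:d_j>0\}$, $B=\{j:d_j<0\}$ and variances $|d_j|$. Finally, $\psi_j=r_j\hat\psi_j$ away from the zeros of $\Phi_j$, and hence on all of $\mathbb R$. ∎

*Proof of Theorem 2.* Apply Lemmas 3–5 to the exchange of Lemma 6. ∎

### A.3 Proof of Theorem 3

Model (2.2) says that the $x_j$ are conditionally independent Poisson variables with means
$$\Lambda_j=\ell\,(s_j/\phi_j)\,\gamma_j,\tag{A.5}$$
where the $\gamma_j\sim\mathrm{Gamma}(\phi_j,1)$ are independent of each other and of $(z,\ell)$. For $v\in(0,1)^G$ we have $\mathbb E\prod_j(1-v_j)^{x_j}=\mathbb Ee^{-v^\top\Lambda}$. The Laplace transform is analytic on the positive orthant, so the law of $x$ determines that of $\Lambda$.

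We use the beta–gamma identity, with independent factors on the left:
$$\mathrm{Beta}(\alpha,\delta)\cdot\mathrm{Gamma}(\alpha+\delta,1)\overset d=\mathrm{Gamma}(\alpha,1).\tag{A.6}$$
In both solutions, write $\gamma_j$ as a gamma variable of shape $\max(\phi_j,\hat\phi_j)$, multiplied by a beta variable when needed. The logarithm of a gamma variable of shape $\alpha$ has characteristic function $\Gamma(\alpha+\mathrm iu)/\Gamma(\alpha)$, which never vanishes. Neither does that of $\log\ell$, whose law is common to both solutions.

Taking logarithms in (A.5) and cancelling these common factors gives an exchange. It has $t_j=\log(s_j/\phi_j)$, log-beta variables $\eta_a$ and $\hat\eta_b$, and
$$A=\{j:\phi_j<\hat\phi_j\},\qquad B=\{j:\phi_j>\hat\phi_j\}.$$

**Lemma 7.** *For this exchange, each pair $\{a,b\}$ from Lemma 3 satisfies Definition 2.*

*Proof.* Definition 2 is unaffected by rescaling $s_a$ and $s_b$, so we work with $s_j/\phi_j$. Let $U=e^{y_a}$ and $V=e^{y_b}\overset d=s_b/\phi_b$. On this scale, (A.2) becomes
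$$U=g(V)\beta,\qquad V=\hat g(U)\hat\beta.$$
Here $\beta\sim\mathrm{Beta}(\phi_a,\delta)$ is independent of $V$, with $\delta=\hat\phi_a-\phi_a$. Likewise $\hat\beta\sim\mathrm{Beta}(\hat\phi_b,\delta')$ is independent of $U$, with $\delta'=\phi_b-\hat\phi_b$. The maps $g$ and $\hat g$ are positive, continuous and strictly monotone on intervals that carry $V$ and $U$. In $\mathcal M$ this follows from continuity of the links, and in $\mathcal M_\parallel$ they can be taken linear.

**Step 1: the support.** As a scale mixture of beta variables, $V$ has a density $q$ that is positive on an interval $(0,v_*)$ and zero beyond it. Similarly, $U$ has a positive density exactly on some $(0,u_*)$. We have $u_*=\sup_{(0,v_*)}g$ and $v_*=\sup_{(0,u_*)}\hat g$, and neither supremum is attained.

Compute the joint density in two ways and divide by $u^{\phi_a-1}v^{\hat\phi_b-1}$. Almost everywhere on $(0,u_*)\times(0,v_*)$,
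$$Q(v)\Big(1-\frac u{g(v)}\Big)^{\delta-1}1\{u<g(v)\}=R(u)\Big(1-\frac v{\hat g(u)}\Big)^{\delta'-1}1\{v<\hat g(u)\},\tag{A.7}$$
where $Q,R>0$ and $Q(v)\propto q(v)\,v^{1-\hat\phi_b}g(v)^{-\phi_a}$.

The open sets $\{u<g(v),\,v>\hat g(u)\}$ and $\{u>g(v),\,v<\hat g(u)\}$ are therefore null, and hence empty. Letting $u\to g(v)$ from each side gives $\hat g(g(v))=v$. Symmetrically, $g(\hat g(u))=u$. If $g$ were increasing, the first open set would be non-empty. So $g$ is a decreasing bijection with inverse $\hat g$.

By Fubini's theorem, (A.7) holds for almost every $v$ at arbitrarily small values of $u$. So $Q$ has a positive continuous version on $(0,v_*)$, and similarly for $R$. With these versions, (A.7) holds everywhere on $\Omega=\{u<g(v)\}$.

**Step 2: the exponents.** For $u_1<u_2$ and $v<\hat g(u_2)$, dividing two instances of (A.7) gives
$$\Big(\frac{g(v)-u_1}{g(v)-u_2}\Big)^{\delta-1}=\kappa\,\Big(\frac{\hat g(u_1)-v}{\hat g(u_2)-v}\Big)^{\delta'-1},\tag{A.8}$$
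where $\kappa>0$ does not depend on $v$. Both ratios are non-constant in $v$, so $\delta=1$ if and only if $\delta'=1$.

Suppose that $\delta\ne1$. Solving (A.8) for $g$ shows that $g$ is real analytic with non-zero derivative on $(0,\hat g(u_2))$. Since $u_2$ is arbitrary, this holds on $(0,v_*)$. As $v\uparrow\hat g(u_2)$, the two sides of (A.8) are then of exact orders $(\hat g(u_2)-v)^{1-\delta}$ and $(\hat g(u_2)-v)^{1-\delta'}$. Hence $\delta=\delta'$.

Now (A.8) and analyticity show that $g$ is a ratio of affine functions on $(0,v_*)$. Its limits $u_*$ and $0$ at the endpoints force, for some constant $c$,
$$g(v)=\frac{1-v/v_*}{1/u_*+cv},\qquad\hat g(u)=\frac{1-u/u_*}{1/v_*+cu}.$$
Consequently,
$$\Big(1-\frac v{v_*}\Big)\Big(1-\frac u{g(v)}\Big)=1-\frac u{u_*}-\frac v{v_*}-cuv=\Big(1-\frac u{u_*}\Big)\Big(1-\frac v{\hat g(u)}\Big).\tag{A.9}$$

**Step 3: the density.** Whether or not $\delta=1$, equation (A.7) now reads $Q(v)(1-v/v_*)^{1-\delta}=R(u)(1-u/u_*)^{1-\delta}$ on $\Omega$. Any two values of $v$ can be paired in $\Omega$ with the same small $u$, so the left side is constant. Since $\hat\phi_b=\phi_b-\delta>0$, this is (3.2). ∎

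*Proof of Theorem 3.* Parts 1–3 follow from Lemmas 3, 5 and 7.

For part 4, there are no exceptional features in $\mathcal M_\parallel$, so take an exceptional pair in $\mathcal M$. Rescale $g$ so that $V=s_b/\phi_b$ and $g(V)=s_a/\phi_a$, and put $\hat g=g^{-1}$. Let $U=g(V)\beta$, with an independent $\beta\sim\mathrm{Beta}(\phi_a,\delta)$. By (3.2), the density of $(U,V)$ on $\Omega$ is proportional to
$$u^{\phi_a-1}v^{\phi_b-\delta-1}\big[(1-v/v_*)(1-u/g(v))\big]^{\delta-1}.$$
If $\delta\ne1$, then $g$ is a ratio of affine functions and (A.9) applies. In both cases, $V/\hat g(U)$ is $\mathrm{Beta}(\phi_b-\delta,\delta)$ and independent of $U$.

Put $\hat\phi_a=\phi_a+\delta$ and $\hat\phi_b=\phi_b-\delta$, and let $\hat\gamma_a,\hat\gamma_b$ be independent gamma variables with these shapes. Two applications of (A.6) give
$$(g(V)\gamma_a,\ V\gamma_b)\overset d=(U\hat\gamma_a,\ V\gamma_b)\overset d=(U\hat\gamma_a,\ \hat g(U)\hat\gamma_b).$$

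The links are continuous, so the curve $z_k\mapsto(s_a/\phi_a,s_b/\phi_b)$ passes through every point $(g(v),v)$ with $0<v<v_*$. Let $\hat z_k$ be the value at which it equals $(U,\hat g(U))$, independent of the other factors. Multiply $f_a$ and $f_b$ by $\hat\phi_a/\phi_a$ and $\hat\phi_b/\phi_b$. Since the factor is isolated, the law of $\Lambda$ is unchanged.

We have only rescaled two links and replaced an isolated factor by another non-constant isolated factor. So Assumptions 1–4 still hold, while both dispersions have changed. ∎

### A.4 Proof of Theorem 4

The law of $x$ determines that of $\Lambda$ in (A.5). For $r>0$, $\mathbb E\gamma_j^{-r}$ is finite exactly when $r<\phi_j$. By (3.3), the same is true of $\mathbb E\Lambda_j^{-r}$. Hence $\phi=\hat\phi$. Cancelling the log-gamma characteristic functions gives $\ell s\overset d=\hat\ell\hat s$.

It suffices to show that $\hat s\overset d=\kappa s$ and $\hat\ell\overset d=\ell/\kappa$ for some $\kappa>0$. Lemma 5 then applies with $D=\emptyset$.

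**Case (a).** The proportions $p=s/\sum_js_j$ can be computed from $\ell s$, so they have the same law in both solutions. Write $\log\sum_js_j=\theta(p)$. Given $p$, the variable $\log\sum_j\ell s_j$ has the law of $\log\ell$ shifted by $\theta(p)$.

So, for almost every $p$, the law of $\log\hat\ell$ is that of $\log\ell$ shifted by $\theta(p)-\hat\theta(p)$. Distinct shifts of a probability law are distinct. Hence this difference is a constant, which we call $-\log\kappa$. Both claims follow.

**Case (b).** Let $F=\log s$, and assume by symmetry that $\operatorname{Var}\log\ell\ge\operatorname{Var}\log\hat\ell$. After cancelling $\log\hat\ell$, we may couple the solutions so that $\hat F_j=F_j+N$ for all $j$, with $N$ normal and independent of $z$. We must show that $N$ is constant. Suppose that it is not.

Let $\{l,l'\}$ be an anchor pair of the second solution, with $\hat F_{l'}=g(\hat F_l)$. Conditioning on $F$ shows that, almost surely, $g(v)-v=F_{l'}-F_l$ for Lebesgue-almost every $v$. So $F_{l'}-F_l$ is constant. In the first solution, therefore, either $s_l$ is constant or $l,l'$ are parallel twins. In both cases $F_l$ is a function of a single factor.

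Now let $l,p$ be anchors of different factors of the second solution, so that $F_l+N$ and $F_p+N$ are independent. If $F_l$ and $F_p$ were independent, the characteristic function $\chi$ of $N$ would satisfy $\chi(u+v)=\chi(u)\chi(v)$ near the origin. This is false for a non-degenerate normal law. So $F_l$ and $F_p$ are non-constant functions of the same factor.

It follows that a single factor $z_{k_0}$ determines $F_l$ for every anchor $l$ of the second solution. Thus $\hat F$, and hence $F$, is a function of $(z_{k_0},N)$. But an anchor of another factor $z_k$ is non-constant and independent of $(z_{k_0},N)$. This is a contradiction. ∎

### A.5 Proof of Theorem 5

The exchanges constructed in Lemma 1 and §A.3 use no assumptions on the masks or decoders, so one exists here. Define $I$ and $n$ as in Lemma 2. We have $|B|\le n$ by Lemma 2(ii), and $|A|+|B|\ge2n$. So $|A|\ge n$.

Let $C_0\subseteq C$ contain one anchor of each factor outside $I$. By hypothesis, $t_{C_0}$ has a density. The left side of (A.1) then shows that $y_{A\cup C_0}$ has a density in dimension $|A|+K-n$. On the right side, it equals $\hat t_{A\cup C_0}$, which lies in a locally Lipschitz image of $\mathbb R^{\hat K}$. Therefore
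$$\hat K\ge|A|+K-n\ge K,$$
which proves part 1.

If $\hat K=K$, then $|A|=|B|=n$. So $D$ is the union of the pairs $P_k$ with $k\in I$. By Lemma 2(i), each of them has exactly one member in $B$. Suppose that $n\ge1$.

The factors $z_I$ are functions of $t_B$, so $t_C=\Psi(t_B,z_{\setminus I})$ for a Borel map $\Psi$. Also $z_{\setminus I}=\zeta(t_C)$ for a Borel map $\zeta$. By (F1), for each $c$ in a Borel set of full measure,
$$\Psi(v,\zeta(c))=c\quad\text{for almost every $v$ in some lower orthant.}$$
Any two lower orthants overlap in a set of positive measure, so $\zeta$ is injective on this set of $c$. An injective Borel map has a Borel inverse on its image. Hence $t_C$ is a function of $z_{\setminus I}$.

By Assumption 3, no feature in $C$ loads on a factor in $I$. The features in $D$ are pure, so each factor in $I$ has exactly two features. This contradicts the hypothesis on $W$. Thus $D=\emptyset$, which proves part 2. ∎

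### A.6 Proof of Theorem 6

As in MK, we apply the single-study result to each study. This gives $\mathcal C_m=\hat{\mathcal C}_m$ for every $m$, and these sets determine the canonical supports. The noise parameters are common to all studies. So part 3 of Theorem 1 or Theorem 3, applied in one study where $j$ is not exceptional, identifies the parameter of feature $j$. ∎
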